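\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp Bounds and Minimax-Regret Dynamic Treatment Regimes\\ under Truncation by Death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When death leaves the outcome undefined, dynamic treatment regimes (DTRs) can be compared among always-survivors, but the existing multi-stage method depends on principal ignorability. We determine what can be learned without it, for any number of stages and arbitrary time-varying covariates. We describe the joint identified set of all regime values through a single martingale, and obtain explicit sharp bounds with and without monotonicity. Under a weak form of monotonicity, the minimax-regret regime solves a convex program when covariates are continuous, and in Markov models it can be learned from a sample of size nearly quadratic in the horizon. Without monotonicity, an exponentially large sample can be necessary.
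\end{abstract}

\section{Introduction}

Critically ill patients are treated through a sequence of decisions, each adapted to their current condition. DTRs formalize such strategies \citep{robins1986,murphy2003}. If the outcome is organ function or quality of life, it does not exist for a patient who dies. Comparing observed survivors is not a remedy, because different regimes keep different patients alive.

Principal stratification \citep{frangakis2002} compares regimes among the patients who would survive under all of them. \citet{park2025} brought this idea to multi-stage DTRs. They identify and optimize the always-survivor value for two stages under monotonicity, principal ignorability, and the condition that intermediate covariates do not predict later survival. The last two conditions are hard to defend in intensive care. Patients who survive only with treatment are plausibly sicker than always-survivors, and intermediate covariates are recorded largely because they predict death. Those authors also point to long horizons as an unresolved difficulty.

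This leaves a basic question. Given an ideal sequentially randomized trial, how close can one get to the regime that is best for always-survivors? With one stage, the answer rests on trimming bounds \citep{zhang2003,imai2008,lee2009}. With $K$ stages there are $2^{2^K}$ latent strata, and treatment sequences that begin alike share their intermediate covariates. Treating the sequences as separate arms ignores this link, and can give a vacuous interval for a value that is in fact point identified (Section~\ref{sec:ex}).

\paragraph{Contributions}
We answer the question for every $K$, using neither principal ignorability nor any restriction on how covariates predict survival.
\begin{enumerate}
\item We characterize the joint identified set of the values of all regimes, with and without monotonicity (Section~\ref{sec:id}).
\item We derive explicit sharp bounds on the value of a deterministic regime. Under monotonicity we give a root-$n$ estimator whose confidence bound stays valid when the trimming thresholds are misspecified (Section~\ref{sec:eval}).
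\item Under weak monotonicity and continuous covariates, we express the smallest achievable worst-case regret as the value of a convex program. We show that in Markov models minimax regret can be approached with a sample polynomial in $K$, and that this fails without monotonicity (Section~\ref{sec:learn}).
\end{enumerate}
Proofs are in Appendix~\ref{app:proofs}, and estimation details are in Appendix~\ref{app:tech}.

\section{Background and related work}

\paragraph{Notation}
At stage $k=1,\dots,K$ we observe covariates $X_k$ in a standard Borel space, a treatment $A_k\in\{0,1\}$, and a survival indicator $S_k$. If $S_k=0$, then $X_{k+1}$ and all later covariates equal an absorbing symbol $\dagger$, and later treatments are fair coins with no effect. Write $S=S_K$. If $S=1$, then $X_{K+1}=Y\in[0,1]$ is the outcome, with larger values preferred. We put $Y=0$ on $\{S=0\}$; no estimand depends on this convention. Bars denote sequences, and $H_k=(\bar X_k,\bar A_{k-1})$. Let $\mathbf X$ collect $X_1$ and all potential variables $X_{k+1}^{\bar a_k}$. It determines every $S_k^{\bar a_k}$ and $Y^{\bar a}$.

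\begin{assumption}[Consistency]\label{A1}
$X_{k+1}=X_{k+1}^{\bar A_k}$ for all $k$.
\end{assumption}
\begin{assumption}[Sequential randomization]\label{A2}
For all $k$, $A_k$ is independent of $\mathbf X$ given $H_k$, and $0<\pr(A_k=1\mid H_k)<1$.
\end{assumption}

Both assumptions are in force throughout, and the second holds by design in a sequentially randomized trial. Let $P_0$ be the law of $X_1$ and $P_k(\cdot\mid h_k,a)$ the observed conditional law of $X_{k+1}$. Define
\[
(P^af)(h_k)=\int f(h_k,a,x)\,P_k(dx\mid h_k,a).
\]
A regime $\pi$ picks $a$ with probability $\pi_k(a\mid h_k)$, using coins independent of $\mathbf X$. For a deterministic regime, $\pi_k=\pi_k(h_k)$ denotes the action. We write $\pr^\pi$ and $\E^\pi$ for the g-formula law of $H_{K+1}$ under $\pi$. Equalities between functions of histories are understood almost everywhere under $\mu=\sum_{\bar a}\pr^{\bar a}$.

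Call a law of $\mathbf X$ \emph{compatible} if, for every $\bar a$, the potential trajectory under $\bar a$ has law $\pr^{\bar a}$. The true law is compatible. Conversely, any compatible law reproduces the observed distribution when treatments are drawn from the observed propensities with independent coins. The compatible laws are therefore exactly those that the data cannot exclude.

\paragraph{Principal stratification}
Let $U=\prod_{\bar a}S^{\bar a}$ indicate the always-survivors. The target is
\[
V_{\mathrm{AS}}(\pi)=\E[Y^\pi\mid U=1].
\]
We use the following assumptions only where stated.

\begin{assumption}[Weak monotonicity]\label{A3}
There is a deterministic regime $\pi^\circ$ such that $S^{\pi^\circ}\le S^{\bar a}$ almost surely for all $\bar a$.
\end{assumption}
\begin{assumption}[Monotonicity]\label{A4}
$S_k^{\bar a_k}\le S_k^{\bar a_k'}$ almost surely whenever $\bar a_k\le\bar a_k'$ coordinatewise.
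\end{assumption}

Assumption~\ref{A4} is the $K$-stage form of survival monotonicity in \citet{park2025}. It implies Assumption~\ref{A3} with $\pi^\circ\equiv0$. In Assumption~\ref{A3} the regime $\pi^\circ$ may be unknown and dynamic, so treatment may protect at some histories and harm at others.

\paragraph{Partial identification}
Trimming bounds have been refined with covariates \citep{semenova2020}, survival times \citep{yang2018} and multiple arms \citep{luo2023}. Closest to our aims are two single-stage papers. \citet{huang2026} give sharp bounds and benchmark-relative minimax policies for a binary outcome under monotonicity. \citet{park2026} give sharp sensitivity bounds and maximin policies for compliers.

For sequential treatments, \citet{han2024} and \citet{alvarez2026} bound regime values under confounding, and \citet{jiang2024} study patients who remain eligible for treatment. \citet{shahn2026} bounds the fraction of patients who succeed under at least one regime. Reading death as success, this fraction is $1-\pr(U=1)$, so we claim no novelty for bounds on the size of the stratum. Our subject is the outcomes inside it. To our knowledge, neither sharp bounds nor minimax regimes for these were available for $K\ge2$.

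\section{Nonparametric partial identification}\label{sec:id}

Starting from $u_{K+1}=\ell_{K+1}=S$, define
\begin{equation}\label{eq:ul}
u_k=\min_a P^au_{k+1},\qquad \ell_k=(P^0\ell_{k+1}+P^1\ell_{k+1}-1)_+ .
\end{equation}
Thus $u_k(h_k)$ is the lowest survival probability that any regime gives from $h_k$. We assume $D:=\E[u_1(X_1)]>0$, since otherwise there are no always-survivors.

The \emph{score} of a compatible law is the process
\[
w_k(h_k)=\pr\big(U=1\mid \bar X_k^{\bar a_{k-1}}=\bar x_k\big),\qquad k=1,\dots,K+1,
\]
a time-updated version of the principal score \citep{ding2017}. It determines the value of every regime:
\[
V_{\mathrm{AS}}(\pi)=V_w(\pi):=\E^\pi[w_{K+1}Y]\big/\E[w_1].
\]
Since $U$ does not depend on the treatments given, the score is a martingale under all regimes at once. That is, it belongs to
\[
\W=\{w:\ 0\le w_{K+1}\le S,\ \ w_k=P^0w_{k+1}=P^1w_{k+1}\text{ for }k\le K\}.
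\]
Let $\W_*=\{w\in\W:w_1=u_1\}$. For $w\in\W$, put
\[
r^w_{K+1}=S,\qquad r^w_k=\max\{w_k,\ P^0r^w_{k+1}+P^1r^w_{k+1}-1\}.
\]

\begin{theorem}\label{thm:1}\leavevmode
\begin{enumerate}
\item[(i)] The scores of compatible laws are exactly the $w\in\W$ with $r_1^w=w_1$.
\item[(ii)] The scores of compatible laws satisfying Assumption~\ref{A3} are exactly the elements of $\W_*$. This set is never empty.
\item[(iii)] Suppose a compatible law $\Law$ satisfies Assumption~\ref{A4}. Then every $w\in\W_*$ is the score of a compatible law under which $X_1$ and all potential survival indicators have the same joint distribution as under $\Law$.
\end{enumerate}
\end{theorem}

The theorem replaces the joint law of all potential outcomes by one function of the observed trajectory. By (ii), weak monotonicity has no testable implications, and the identified set of the whole value function is $\{V_w:w\in\W_*\}$. By (iii), this set does not shrink under full monotonicity, even if the proportions of all strata are known. Every sharpness statement below for Assumption~\ref{A3} therefore also holds for Assumption~\ref{A4}, provided some compatible law satisfies it.

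\section{Sharp off-policy evaluation}\label{sec:eval}

Fix a deterministic regime $\pi$. For $y\in[0,1]$, define functions of $h_k$ by
\begin{align}
F_{K+1}(y)&=S\one\{Y\le y\},& F_k(y)&=\min\{u_k,\ P^{\pi_k}F_{k+1}(y)\},\label{eq:F}\\
G_{K+1}(y)&=S\one\{Y>y\},& G_k(y)&=\big(P^{\pi_k}G_{k+1}(y)+P^{1-\pi_k}\ell_{k+1}-1\big)_+.\label{eq:G}
\end{align}

\begin{theorem}\label{thm:2}\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A3}, $\pr(Y^\pi\le y\mid U=1)\le\E[F_1(y)]/D$. A single compatible law satisfying the assumption attains equality for all $y$. Hence the sharp lower bound on $V_{\mathrm{AS}}(\pi)$ is
\[
V_L(\pi)=1-\frac1D\int_0^1\E[F_1(y)]\,dy.
\]
\item[(ii)] For $v\in[0,1]$, the minimum of $\E[U(Y^\pi-v)]$ over all compatible laws is
\[
\Phi(v)=\int_v^1\E[G_1(y)]\,dy-\int_0^v\E[F_1(y)]\,dy.
\]
Hence the infimum of $V_{\mathrm{AS}}(\pi)$ over compatible laws with $\pr(U=1)>0$ is $\max\{v\in[0,1]:\Phi(v)\ge0\}$.
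\end{enumerate}
\end{theorem}

Upper bounds follow by replacing $Y$ with $1-Y$ among survivors, and all values strictly between the bounds are attained by convexity. Recursion \eqref{eq:F} trims once per stage. Going backward, it removes the best remaining outcomes until only mass $u_k$ is left.

To estimate $V_L$ we use a dual form. Take any thresholds $q_k(h_k)\in[0,1]$ for $k\le K$, and set $q_{K+1}=Y$. Let $\lambda_0=0$ and $\lambda_k=\min_{1\le j\le k}q_j$, and define
\[
N(\pi,q)=\sum_{k=1}^{K+1}\E^\pi[(\lambda_k-\lambda_{k-1})u_k].
\]

\begin{theorem}\label{thm:3}
For all $q$, $N(\pi,q)\le DV_L(\pi)$. Equality holds at $q_k^*=\min\{y\in[0,1]:P^{\pi_k}F_{k+1}(y)\ge u_k\}$. If $P_K(\cdot\mid h_K,a)$ has a density on $[0,1]$ uniformly bounded by $b$, then
\begin{equation}\label{eq:quad}
DV_L(\pi)-N(\pi,q)\le\frac b2\sum_{k=1}^K\E^\pi\big[\mathrm{dist}(q_k,\Theta_k)^2\big],
\end{equation}
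where $\Theta_k=\{y\in[0,1]:P^{\pi_k}F_{k+1}(y)=u_k\}$.
\end{theorem}

For $K=1$ this is the variational formula of \citet{rockafellar2000}. The running minimum is related to the index representations of \citet{bank2004}.

Under Assumption~\ref{A4}, $u_k$ is the probability of surviving with no further treatment. Let $\sigma^k$ follow $\pi$ for $k-1$ stages and never treat afterward. Then
\begin{equation}\label{eq:switch}
N(\pi,q)=\sum_{k=1}^{K+1}\E^{\sigma^k}[(\lambda_k-\lambda_{k-1})S],\qquad D=\E^{\sigma^1}[S].
\end{equation}
These are ordinary regime values of well-defined outcomes. Given fitted thresholds $\hat q$, let $\wh V_L$ be the ratio of their augmented inverse probability weighted (AIPW) estimators.

\begin{corollary}\label{cor:1}
Under Assumption~\ref{A4} and the conditions of Appendix~\ref{app:tech},
\[
n^{1/2}\{\wh V_L-N(\pi,\hat q)/D\}\overset d\to\mathcal N(0,\Upsilon),\qquad N(\pi,\hat q)/D\le V_{\mathrm{AS}}(\pi),
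\]
with $\Upsilon$ defined there. If \eqref{eq:quad} applies and its right side at $\hat q$ is $o_\pr(n^{-1/2})$, the centering can be replaced by $V_L(\pi)$.
\end{corollary}

Wrong thresholds thus cost sharpness but not validity, as in the single-stage methods of \citet{dorn2025} and \citet{ji2023}.

\section{Minimax off-policy learning}\label{sec:learn}

Ordinary backward induction does not maximize $V_L$ (Section~\ref{sec:ex}). One extra scalar state repairs it. A similar device is used for average value-at-risk by \citet{bauerle2011}; here the state can be lowered at each stage, at unit cost $u_k$.

\begin{corollary}\label{cor:2}
For $\lambda\in[0,1]$, let $J_{K+1}(h,\lambda)=S(\lambda-Y)_+$ and
\[
J_k(h,\lambda)=\min_{a\in\{0,1\},\ 0\le\lambda'\le\lambda}\big\{(\lambda-\lambda')u_k(h)+(P^aJ_{k+1}(\cdot,\lambda'))(h)\big\}.
\]
The maximum of $V_L$ over deterministic regimes is $1-\E[J_1(X_1,1)]/D$. It is attained by following the minimizers from $\lambda=1$.
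\end{corollary}

Our main target is regret against the unknown optimal regime. Since $V_w$ ignores deaths outside the stratum, we allow a survival reward $\kappa\ge0$ and put $\Psi_w(\pi)=V_w(\pi)+\kappa\pr^\pi(S=1)$. Let $\Pi$ contain the deterministic regimes $\sigma$ with $\sigma_k(h_k)\in\mathcal A_k(h_k)$, for given nonempty sets $\mathcal A_k(h_k)\subseteq\{0,1\}$ depending measurably on $h_k$. Define
\[
R(\pi)=\sup_{w\in\W_*}\ \sup_{\sigma\in\Pi}\{\Psi_w(\sigma)-\Psi_w(\pi)\},\qquad R^*=\inf_\pi R(\pi),
\]
where $\pi$ may randomize. By Theorem~\ref{thm:1}, $R$ is the exact worst-case regret under Assumption~\ref{A3}. Taking $\mathcal A_k\equiv\{0,1\}$ compares $\pi$ with the true optimal regime. Taking singletons compares it with a fixed standard of care.

\paragraph{The convex program}
We represent $\pi$ by its \emph{plan} $\rho_k(h_k,a_k)=\prod_{j\le k}\pi_j(a_j\mid h_j)$, as in the sequence form of a game \citep{stengel1996}. Plans are the solutions of
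\begin{equation}\label{eq:plan}
\rho_0=1,\qquad\rho_k\ge0,\qquad\rho_k(h_k,0)+\rho_k(h_k,1)=\rho_{k-1}(h_{k-1},a_{k-1}).
\end{equation}
The difficulty is that $R(\pi)$ maximizes a bilinear function of $w$ and $\sigma$. Dualizing in $w$ would seem to need separate multipliers for each $\sigma$. We show that they need only record when $\sigma$ first disagreed with the history.

Give $(h_k,a_k)$ the \emph{label} $j\le k$ if that disagreement occurred at stage $j$, and the label $\infty$ if it has not occurred. The initial label is $\infty$. At $h_k$, the incoming label $j$ \emph{splits} into labels $(j_0,j_1)$ for the two actions. A finite $j$ has the single split $(j,j)$. The label $\infty$ has one split for each $a\in\mathcal A_k(h_k)$, namely $j_a=\infty$ and $j_{1-a}=k$.

\emph{Prices} are bounded measurable functions $\lambda_k^j(h_k,a_k)$, $j\in\{1,\dots,k,\infty\}$, such that for $k\ge2$ and every split $(j_0,j_1)$ of every incoming label $j$,
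\begin{equation}\label{eq:price}
\lambda_k^{j_0}(h_k,0)+\lambda_k^{j_1}(h_k,1)=\lambda_{k-1}^j(h_{k-1},a_{k-1}).
\end{equation}
With $d^j=\one\{j=\infty\}-\rho_K$, define
\begin{align*}
T^j_{K+1}&=S\{(d^jY-\lambda_K^j)_++\kappa Dd^j\},\\
T^j_k&=\max_{\text{splits of }j}\ \sum_aP^aT^{j_a}_{k+1}\qquad(2\le k\le K),\\
T_1&=\max_{\text{splits of }\infty}\ \sum_a\big\{P^aT_2^{j_a}+u_1\lambda_1^{j_a}(x_1,a)\big\}.
\end{align*}
The objective $\Gamma(\rho,\lambda)=\E[T_1]/D$ is jointly convex in $(\rho,\lambda)$ and involves only the observed law.

\begin{assumption}\label{A5}
For each $k=2,\dots,K$, either every $\mathcal A_k(h_k)$ is a singleton, or the laws $P_{k-1}(\cdot\mid h_{k-1},a)$ have no atom other than $\dagger$.
\end{assumption}

This holds for a fixed benchmark. It also holds whenever each intermediate $X_k$ has one coordinate that is continuously distributed among survivors, given the past.

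\begin{theorem}\label{thm:4}
The infimum $R^*$ is attained. For every regime $\pi$ with plan $\rho$, and all prices $\lambda$, we have $R(\pi)\le\Gamma(\rho,\lambda)$. Under Assumption~\ref{A5}, equality holds for some prices with $|\lambda_k^j|\le k$. In that case
\[
R^*=\min\{\Gamma(\rho,\lambda):\ \eqref{eq:plan}\text{ and }\eqref{eq:price}\text{ hold}\},
\]
and any minimizing plan gives a minimax-regret regime through $\pi_k=\rho_k/\rho_{k-1}$.
\end{theorem}

The program has at most $K+1$ prices per history and action, and no variable indexed by a principal stratum.

\paragraph{Learning from data}
Let $\wh P_0,\dots,\wh P_K$ be estimated kernels for which $\dagger$ is absorbing. Let $\hat\pi$ minimize the regret $\wh R$ computed from them. The estimates need not be constrained to satisfy monotonicity, because $\W_*$ is never empty. With $\TV$ denoting total variation distance, put
\[
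\varepsilon=\TV(P_0,\wh P_0)+\sup_\pi\sum_{k=1}^K\E^\pi\Big[\TV\big(P_k(\cdot\mid H_k,A_k),\wh P_k(\cdot\mid H_k,A_k)\big)\Big].
\]
Call the system \emph{Markov with coverage $C$} if each $P_k$ depends only on $(x_k,a_k)$, and the law of $(X_k,A_k)$ under any regime is at most $C$ times its observed law.

\begin{theorem}\label{thm:5}\leavevmode
\begin{enumerate}
\item[(i)] For every sample size and every learning algorithm, the supremum of its expected regret over compatible laws satisfying Assumption~\ref{A3} is at least $R^*$.
\item[(ii)] If $\varepsilon<D$, then $R(\hat\pi)\le R^*+(8/D+4\kappa)\varepsilon$.
\item[(iii)] Suppose the system is Markov with coverage $C$. Let each $\wh P_k$ maximize the likelihood of $n$ independent trajectories over a class of at most $M$ Markov kernels that contains $P_k$. Then, with probability at least $1-\delta$,
\[
\varepsilon\le(K+1)\sqrt{2C\log\{(K+1)M/\delta\}/n}.
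\]
\end{enumerate}
\end{theorem}

So $R^*$ is exactly the regret that no amount of data removes. For $\kappa=0$, it is reached within $\eta$ using $O\{K^2C\log(KM/\delta)/(D\eta)^2\}$ trajectories. The next result shows that this guarantee has no analogue without Assumption~\ref{A3}. Take $\kappa=0$ and $\mathcal A_k\equiv\{0,1\}$, and let $R_0^*$ be the minimax regret over all compatible laws with $\pr(U=1)>0$.

\begin{theorem}\label{thm:6}
For each $K\ge3$ there are two Markov systems with coverage $3$, each with a compatible law having $\pr(U=1)\ge1/8$, with the following property. If $n\le2^{K-3}$, then every learning algorithm has expected regret at least $R_0^*+1/12$ under one of the two laws, where $R_0^*$ is computed for the corresponding system.
\end{theorem}

\section{Worked examples}\label{sec:ex}

Both examples have $K=2$, $\kappa=0$, no baseline covariate and no death at the first stage. We impose Assumption~\ref{A4}.

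\textbf{Point identification from an intermediate covariate.}
After $a_1=0$, survival is $1/2$ under either $a_2$. After $a_1=1$, $X_2$ is a fair binary coin and survivors have $Y=X_2$. In this arm everyone survives under $a_2=1$. Under $a_2=0$, survival is $\theta$ if $X_2=1$ and $1-\theta$ if $X_2=0$. Setting $S^{00}=S^{01}=S^{10}$ gives a monotone compatible law.

Treating the four sequences as separate arms gives the bounds $[0,1]$ for $V_{\mathrm{AS}}(1,1)$. However, $u_1=P^1u_2=1/2$ forces $w_2=u_2$ after $a_1=1$, so $V_{\mathrm{AS}}(1,1)=\theta$. The formula of \citet{park2025} returns $1/2$ for every $\theta$; their condition on intermediate covariates holds only at $\theta=1/2$.

\textbf{Failure of backward induction.}
After $a_1=0$, a fraction $D$ survives under either $a_2$, with $Y=0$. After $a_1=1$ nobody dies and $X_2$ is constant. There, $a_2=0$ gives $Y=1/2$ and $a_2=1$ gives $Y\sim\mathrm{Bernoulli}(3/4)$. By Theorem~\ref{thm:2},
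\[
V_{\mathrm{AS}}(1,0)=\tfrac12,\qquad V_{\mathrm{AS}}(1,1)\in\big[(1-\tfrac1{4D})_+,\ \min\{1,\tfrac3{4D}\}\big].
\]
Against the optimal regime, the minimax-regret regime takes $a_1=1$ and then $a_2=1$ with probability $\min\{1,\max(1/2,2D)\}$. Its regret is $R^*=\min\{1/4,(1/2-D)_+\}$. The second decision in arm $a_1=1$ thus depends on survival in arm $a_1=0$. For $1/2<D<1$, the optimal regime is identified although its value is not.

\section{Discussions}

\paragraph{Scope}
When Assumption~\ref{A5} fails, we prove only that the program bounds the regret from above. Its variables are indexed by histories, so Theorem~\ref{thm:5} concerns sample size and not running time. Without Assumption~\ref{A3} we give the identified set and sharp bounds, but no program for the minimax-regret regime.

\paragraph{Practical considerations}
Suppose dropout at stage $k$ is independent of $\mathbf X$ given $(H_k,A_k)$ and has probability below one. Then the kernels are identified from uncensored records, and Theorems~\ref{thm:1}--\ref{thm:4} are unchanged. A worst-case criterion can favor a regime with lower survival, since such a regime needs less trimming. A regime meant for all patients should therefore be learned with $\kappa>0$ and reported together with its survival rate.

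\begin{thebibliography}{99}\small
\bibitem[Alvarez and Ferrando(2026)]{alvarez2026} A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.
\bibitem[Bang and Robins(2005)]{bang2005} H. Bang and J. M. Robins. Doubly robust estimation in missing data and causal inference models. \emph{Biometrics}, 61, 2005.
\bibitem[Bank and El Karoui(2004)]{bank2004} P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.}, 32, 2004.
\bibitem[B\"auerle and Ott(2011)]{bauerle2011} N. B\"auerle and J. Ott. Markov decision processes with average-value-at-risk criteria. \emph{Math. Methods Oper. Res.}, 74, 2011.
\bibitem[Ding and Lu(2017)]{ding2017} P. Ding and J. Lu. Principal stratification analysis using principal scores. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem[Dorn et al.(2025)]{dorn2025} J. Dorn, K. Guo and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{J. Amer. Statist. Assoc.}, 120, 2025.
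\bibitem[Dvoretzky et al.(1951)]{dww1951} A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem[Frangakis and Rubin(2002)]{frangakis2002} C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. \emph{Biometrics}, 58, 2002.
\bibitem[Han(2024)]{han2024} S. Han. Optimal dynamic treatment regimes and partial welfare ordering. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
\bibitem[Huang and Jiang(2026)]{huang2026} Z. Huang and Z. Jiang. Policy evaluation and learning with partially identified utility under truncation by death. arXiv:2609.38783, 2026.
\bibitem[Imai(2008)]{imai2008} K. Imai. Sharp bounds on the causal effects in randomized experiments with ``truncation-by-death''. \emph{Statist. Probab. Lett.}, 78, 2008.
\bibitem[Ji et al.(2023)]{ji2023} W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
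\bibitem[Jiang et al.(2024)]{jiang2024} Z. Jiang, E. Ben-Michael, D. J. Greiner, R. Halen and K. Imai. Longitudinal causal inference with selective eligibility. arXiv:2410.17864, 2024.
\bibitem[Lee(2009)]{lee2009} D. S. Lee. Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Rev. Econ. Stud.}, 76, 2009.
\bibitem[Luo et al.(2023)]{luo2023} S. Luo, W. Li and Y. He. Causal inference with outcomes truncated by death in multiarm studies. \emph{Biometrics}, 79, 2023.
\bibitem[Murphy(2003)]{murphy2003} S. A. Murphy. Optimal dynamic treatment regimes. \emph{J. R. Stat. Soc. B}, 65, 2003.
\bibitem[Park et al.(2025)]{park2025} S. Park, W. Lu and S. Yang. Evaluating and learning optimal dynamic treatment regimes under truncation by death. arXiv:2510.07501, 2025.
\bibitem[Park et al.(2026)]{park2026} S. Park, W. Lu and S. Yang. Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585, 2026.
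\bibitem[Robins(1986)]{robins1986} J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling}, 7, 1986.
\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 2000.
\bibitem[Semenova(2020)]{semenova2020} V. Semenova. Generalized Lee bounds. arXiv:2008.12720, 2020.
\bibitem[Shahn(2026)]{shahn2026} Z. Shahn. As good as it gets: Bounds for oracle time-varying treatment strategies. arXiv:2608.03133, 2026.
\bibitem[von Stengel(1996)]{stengel1996} B. von Stengel. Efficient computation of behavior strategies. \emph{Games Econom. Behav.}, 14, 1996.
\bibitem[Yang and Ding(2018)]{yang2018} F. Yang and P. Ding. Using survival information in truncation by death problems without the monotonicity assumption. \emph{Biometrics}, 74, 2018.
\bibitem[Zhang and Rubin(2003)]{zhang2003} J. L. Zhang and D. B. Rubin. Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{J. Educ. Behav. Stat.}, 28, 2003.
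\end{thebibliography}

\appendix
\section{Appendix}

We use $0/0=0$. All constructions are measurable in the history, because they use only conditioning on finite-valued variables, quantiles, and smallest or largest optimizers of continuous functions on compact intervals.

\subsection{Proof of theoretical results}\label{app:proofs}

\subsubsection{Proof of Theorem 1}

The \emph{tree} at $h_k$ consists of $x_k$ and all $X_{j+1}^{\bar a_j}$, $j\ge k$, with $\bar a_j$ extending $\bar a_{k-1}$. For $k\le K$, its \emph{branch} $B^a$ is the tree at the next history reached under action $a$. A tree is \emph{safe} if it contains no $\dagger$. For $k\le K$, this holds exactly when both branches are safe. The tree at $x_1$ is safe exactly when $U=1$.

A law of the tree is \emph{admissible} if each of its paths has the g-formula law started at $h_k$. Suppose each $B^a$ is generated by drawing $x\sim P_k(\cdot\mid h_k,a)$ and then an admissible tree at $(h_k,a,x)$. Then every coupling of $B^0$ and $B^1$ is admissible, since each path lies in one branch.

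By the Fr\'echet inequalities and backward induction, an admissible tree is safe with probability in $[\ell_k,u_k]$. The endpoints are attained by coupling the two safety indicators with minimal or maximal overlap at every history.

\begin{lemma}\label{lem:glue}
For $a=0,1$, let $\Sigma^a$ be a finite-valued function of $B^a$ that takes a value $\top$ exactly when $B^a$ is safe. Let $\Lambda^a$ be a joint law of $B^a$ and a binary mark $I^a\le\one\{\Sigma^a=\top\}$, with $\E I^0=\E I^1=t$. Let $\gamma$ be a coupling of the laws of $\Sigma^0$ and $\Sigma^1$ with $\gamma(\top,\top)\ge t$. Then there is a law of $(B^0,B^1,I)$ such that $(B^a,I)\sim\Lambda^a$ for both $a$, and $(\Sigma^0,\Sigma^1)\sim\gamma$.
\end{lemma}
\begin{proof}
Draw $(\Sigma^0,\Sigma^1)\sim\gamma$. If both equal $\top$, set $I=1$ with probability $t/\gamma(\top,\top)$. In all other cases set $I=0$. The mark has mean $t$ and vanishes unless $\Sigma^a=\top$, so $(\Sigma^a,I)$ has the same law as $(\Sigma^a,I^a)$. Now draw each $B^a$ from its conditional law under $\Lambda^a$ given $(\Sigma^a,I)$.
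\end{proof}

\begin{lemma}\label{lem:lift}
(a) Let $0\le v_{K+1}\le S$ and $v_k=\min_aP^av_{k+1}$. Then some $z\in\W$ has $z\le v$ and $z_1=v_1$.
(b) Every $z\in\W$ satisfies $z\le u$, and some $w\in\W_*$ has $w\ge z$.
\end{lemma}
\begin{proof}
(a) Set $z_1=v_1$ and, after action $a$, set $z_{k+1}=z_kv_{k+1}/P^av_{k+1}$. Inductively $z_k\le v_k\le P^av_{k+1}$, so $z_{k+1}\le v_{k+1}$ and $P^az_{k+1}=z_k$.

(b) Backward induction gives $z\le u$. Set $w_1=u_1$ and, after action $a$,
\[
w_{k+1}=z_{k+1}+\frac{w_k-z_k}{P^au_{k+1}-z_k}\,(u_{k+1}-z_{k+1}).
\]
Inductively $z_k\le w_k\le u_k\le P^au_{k+1}$. Hence $z_{k+1}\le w_{k+1}\le u_{k+1}$ and $P^aw_{k+1}=w_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For a compatible law $\Law$, let $\Law_h$ be the conditional law of the tree at $h=h_k$ given the path leading to it. For almost every $h$ it is admissible, and its branch $B^a$ is generated by drawing $x\sim P_k(\cdot\mid h,a)$ and then a tree from $\Law_{(h,a,x)}$. Put $r_k(h)=\Law_h(\text{safe})$.

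\emph{Necessity in (i).} The score lies in $\W$ by the tower property and $U\le S^{\bar a}$. We also have
\[
r_{K+1}=S,\qquad r_1=w_1,\qquad r_k\ge w_k,\qquad r_k\ge P^0r_{k+1}+P^1r_{k+1}-1.
\]
Backward induction gives $r^w\le r$. Thus $w_1\le r_1^w\le r_1=w_1$.

\emph{Sufficiency in (i).} We construct backward, at each $h_k$, an admissible tree and a binary mark $I$ such that
\begin{enumerate}
\item[(a)] $I=1$ only if the tree is safe;
\item[(b)] given any one complete path, $I$ has mean $w_{K+1}$ evaluated on that path;
\item[(c)] the tree is safe with probability $r_k^w$.
\end{enumerate}
At $k=K+1$, take $I\sim\mathrm{Bernoulli}(w_{K+1})$. At $k\le K$, define $\Lambda^a$ by drawing $x\sim P_k(\cdot\mid h_k,a)$ and then the marked tree already built at $(h_k,a,x)$. Its mark has mean $P^aw_{k+1}=w_k$ for both $a$, and it is safe with probability $s_a=P^ar^w_{k+1}$.

Since $w_k\le s_a$, the number $r_k^w=\max\{w_k,s_0+s_1-1\}$ lies in $[(s_0+s_1-1)_+,\min_as_a]$. So the two safety indicators have a coupling under which both branches are safe with probability $r_k^w\ge w_k$. Lemma~\ref{lem:glue}, with $\Sigma^a$ the safety indicator, gives (a)--(c).

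At the root, $I\le U$ and $\E[I\mid X_1]=w_1=r_1^w=\E[U\mid X_1]$. Hence $I=U$, and by (b) the score is $w$.

\emph{Part (ii).} Under Assumption~\ref{A3}, $U=S^{\pi^\circ}$. So $w_1=\pr^{\pi^\circ}(S=1\mid X_1)\ge u_1$, and Lemma~\ref{lem:lift}(b) gives $w_1=u_1$.

Conversely, let $w\in\W_*$. Backward induction gives $r^w\le u$, so $r_1^w=w_1$, and (i) supplies a compatible law with score $w$. Let $\pi^\circ$ attain the minima in \eqref{eq:ul}. Then $U\le S^{\pi^\circ}$ and both have mean $D$. They are therefore equal, which is Assumption~\ref{A3}. Lemma~\ref{lem:lift}(b) with $z=0$ shows that $\W_*$ is nonempty.

\emph{Part (iii).} Under Assumption~\ref{A4}, if $B^0$ is safe then so is $B^1$. Hence $r_k=P^0r_{k+1}\le P^1r_{k+1}$, and $r=u$ by backward induction. Repeat the construction with (c) replaced by the requirement that the pattern of deaths in the tree has the same law as under $\Law_h$.

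In Lemma~\ref{lem:glue}, let $\Sigma^a$ be the whole pattern of deaths in $B^a$, and let $\gamma$ be the law of $(\Sigma^0,\Sigma^1)$ under $\Law_h$. Its marginals are correct by the induction hypothesis, and $\gamma(\top,\top)=u_k\ge w_k$. At the root, $w_1=u_1=r_1$ again gives $I=U$.
\end{proof}

\subsubsection{Proof of Theorem 2}

\begin{proof}
In the tree at $h_k$, let $Y^\pi$ be the outcome reached by following $\pi$. The event $\{\text{safe},Y^\pi\le y\}$ is the intersection of the same event for branch $\pi_k$ with the safety of the other branch, and likewise for $Y^\pi>y$. The Fr\'echet inequalities and backward induction therefore give, for every admissible law,
\begin{equation}\label{eq:FG}
\pr(\text{safe},Y^\pi\le y)\le F_k(y),\qquad\pr(\text{safe},Y^\pi>y)\ge G_k(y).
\end{equation}

Fix $v$. We construct backward an admissible law with equality in the first inequality for $y<v$ and in the second for $y\ge v$. There is nothing to do at $k=K+1$.

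At $h_k$, let $a=\pi_k(h_k)$ and generate $B^a$ from the laws already built. Let $\nu$ be the subprobability law of $Y^\pi$ on $\{B^a\text{ safe}\}$, and let $m\le P^au_{k+1}$ be its mass. By mixing, the other branch can be made safe with any probability between $s_-=P^{1-a}\ell_{k+1}$ and $s_+=P^{1-a}u_{k+1}$. Let $z$ be the point of
\[
[(m+s_--1)_+,\ \min(m,s_+)]
\]
nearest to $\nu[0,v]$. Put $s=\max(z,s_-)$, so that $s\in[s_-,s_+]$ and $0\le s-z\le1-m$.

Let $E$ be the part of $\{B^a\text{ safe}\}$ of probability $z$ with the lowest outcomes, breaking ties at random. Let $E'$ be a part of $\{B^a\text{ not safe}\}$ of probability $s-z$. Take a law for the other branch that is safe with probability $s$, and couple it so that it is safe exactly on $E\cup E'$. The whole tree is then safe exactly on $E$.

We have $\min(\nu[0,v],s_+)\le z\le s_+$. So for $y<v$,
\[
\pr(E,Y^\pi\le y)=\min(z,\nu[0,y])=\min(s_+,\nu[0,y])=F_k(y),
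\]
where the last step uses $\nu[0,y]=P^aF_{k+1}(y)\le P^au_{k+1}$. We also have $m+s_--1\le z\le\max(\nu[0,v],m+s_--1)$. So for $y\ge v$,
\[
\pr(E,Y^\pi>y)=(z-\nu[0,y])_+=(\nu(y,1]+s_--1)_+=G_k(y).
\]
This completes the induction. The formula for $\Phi$ now follows from \eqref{eq:FG} and
\[
\E[U(Y^\pi-v)]=\int_v^1\pr(U=1,Y^\pi>y)\,dy-\int_0^v\pr(U=1,Y^\pi\le y)\,dy.
\]
The function $\Phi$ is continuous, $\Phi(0)\ge0$, and $\Phi(v)\ge0$ exactly when $V_{\mathrm{AS}}(\pi)\ge v$ under every compatible law with $\pr(U=1)>0$. This proves (ii).

For (i), the inequality follows from \eqref{eq:FG} and $\pr(U=1)=D$. Run the construction with $z=\min(m,s_+)$. The first equality then holds for all $y\in[0,1]$. Since $F_k(1)=u_k$ by induction, the resulting score lies in $\W_*$, and Theorem~\ref{thm:1}(ii) completes the proof.
\end{proof}

\subsubsection{Proof of Theorem 3 and Corollary 2}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
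Put $\tilde\lambda_0=1$ and $\tilde\lambda_k=\lambda_k$ for $k\ge1$. Let $\tau(y)$ be the first $k\le K+1$ with $q_k\le y$, and set $u_{\tau(y)}=0$ if there is none. For $y<1$, $\tau(y)=k$ exactly when $\tilde\lambda_k\le y<\tilde\lambda_{k-1}$. Thus
\begin{equation}\label{eq:stop}
D-N(\pi,q)=\sum_{k=1}^{K+1}\E^\pi[(\tilde\lambda_{k-1}-\tilde\lambda_k)u_k]=\int_0^1\E^\pi[u_{\tau(y)}]\,dy.
\end{equation}
Define $F^q_{K+1}=F_{K+1}$. Let $F_k^q(y)$ equal $u_k$ if $q_k\le y$, and $P^{\pi_k}F^q_{k+1}(y)$ otherwise. Then $\E^\pi[u_{\tau(y)}]=\E[F_1^q(y)]$. Writing $p_k(y)=P^{\pi_k}F_{k+1}(y)$, backward induction gives
\begin{gather*}
0\le F_k^q(y)-F_k(y)\le\Delta_k(y)+P^{\pi_k}\{F^q_{k+1}(y)-F_{k+1}(y)\},\\
\Delta_k(y)=\one\{q_k\le y\}(u_k-p_k(y))_++\one\{q_k>y\}(p_k(y)-u_k)_+.
\end{gather*}
Consequently,
\[
0\le DV_L(\pi)-N(\pi,q)\le\sum_{k=1}^K\E^\pi\int_0^1\Delta_k(y)\,dy.
\]
The function $p_k$ is nondecreasing and right-continuous, and $p_k(1)\ge u_k$. So $q_k^*$ exists and makes $\Delta_k$ vanish.

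Under the density bound, $p_k$ is $b$-Lipschitz with $p_k(0)=0$, by induction. Hence $\Theta_k$ is a nonempty closed interval. The function $\Delta_k$ vanishes except between $q_k$ and $\Theta_k$, where it is at most $b\,\mathrm{dist}(y,\Theta_k)$. Integrating gives \eqref{eq:quad}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
By Theorem~\ref{thm:3}, maximizing $V_L$ amounts to minimizing the sum in \eqref{eq:stop} over actions and adapted sequences $1\ge\lambda_1\ge\dots\ge\lambda_K\ge0$. Its last term is $\E^\pi[S(\lambda_K-Y)_+]$. This is a finite-horizon control problem with state $(H_k,\tilde\lambda_{k-1})$, and the displayed recursion is its Bellman equation. Each $J_k$ is continuous in $\lambda$, so the minima are attained.
\end{proof}

\subsubsection{Proof of Theorem 4}

\begin{proof}
For a regime with plan $\rho$ and $w\in\W_*$,
\[
D\Psi_w(\pi)=\int\rho_K(w_{K+1}Y+\kappa DS)\,d\mu.
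\]
Plans form a bounded, closed and convex subset of $L^2(\mu)^K$, which is weakly compact. As $R$ is a supremum of continuous affine functions of $\rho$, it attains its minimum. Now fix $\rho$.

\emph{Step 1: the upper bound.} Fix $w\in\W_*$ and $\sigma\in\Pi$, and label histories according to $\sigma$. Define
\[
Z_{K+1}=d^j(w_{K+1}Y+\kappa DS),\qquad Z_k=P^0Z_{k+1}+P^1Z_{k+1},
\]
where $j$ is the label. Then $\E[Z_1]=D\{\Psi_w(\sigma)-\Psi_w(\pi)\}$. Since $0\le w_{K+1}\le S$, we have $Z_{K+1}\le T^j_{K+1}+\lambda_K^jw_{K+1}$. If the corresponding inequality holds at stage $k+1$, then $P^aw_{k+1}=w_k$ gives
\[
Z_k\le\sum_aP^aT_{k+1}^{j_a}+w_k\sum_a\lambda_k^{j_a}(h_k,a).
\]
For $k\ge2$ the right side is at most $T_k^j+\lambda_{k-1}^jw_k$, by \eqref{eq:price}. For $k=1$ it is at most $T_1$, as $w_1=u_1$. Hence $R(\pi)\le\Gamma(\rho,\lambda)$.

\emph{Step 2: auxiliary functions.} Let $f^j_{K+1}(h,t)=d^j(tY+\kappa DS)$ for $t\in[0,S]$. For $h=h_k$, define backward
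\begin{align*}
\chi_k^j(h,a,\lambda)&=\int\max_{0\le t\le u_{k+1}(h,a,x)}\{f^j_{k+1}((h,a,x),t)-\lambda t\}\,P_k(dx\mid h,a),&&\lambda\in\mathbb R,\\
g_k^j(h,a,t)&=\min_\lambda\{\lambda t+\chi_k^j(h,a,\lambda)\},&&0\le t\le P^au_{k+1},\\
f_k^j(h,t)&=\max_{\text{splits of }j}\ \sum_ag_k^{j_a}(h,a,t),&&0\le t\le u_k.
\end{align*}
Each $\chi_k^j$ is convex in $\lambda$, with subgradients in $[-P^au_{k+1},0]$.

We claim that the difference quotients of $f_{k+1}^j$ in $t$ lie in $\mathcal I=[-\rho_k,\one\{j=\infty\}]\subseteq[-1,1]$. This is clear for $k=K$. Suppose it holds for $k$. Then $\chi_k^j$ has slope $-P^au_{k+1}$ to the left of $\mathcal I$ and slope $0$ to the right. The minimum defining $g_k^j$ is therefore attained in $\mathcal I$, and $g_k^j$ is concave with difference quotients in $\mathcal I$. By \eqref{eq:plan}, the two intervals of any split of $j$ add up to $[-\rho_{k-1},\one\{j=\infty\}]$. Taking a maximum preserves bounds on difference quotients, so the claim follows.

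In particular, $f_k^j$ is continuous in $t$. It is concave if $k=K+1$ or if $j$ has only one split.

\emph{Step 3: choice of prices.} Let $\lambda_1^j(x_1,a)\in[-1,1]$ attain the minimum in $g_1^j(x_1,a,u_1)$. Then proceed forward. Given $c=\lambda_{k-1}^j$ and a split of $j$ at $h=h_k$, choose $\lambda_k^{j_a}(h,a)=c_a$ to minimize
\[
\chi_k^{j_0}(h,0,c_0)+\chi_k^{j_1}(h,1,c_1)\quad\text{subject to }c_0+c_1=c.
\]
Each stage-$k$ price belongs to at most one split, so these choices do not conflict. Prices that belong to none are set to zero. By the slopes found in Step 2, there is a minimizer with $c_0\in[\min(-1,c-1),\max(1,c+1)]$. Then $|c_0|,|c_1|\le|c|+1$, which gives $|\lambda_k^j|\le k$.

At the minimizer, the two convex functions have a common subgradient $-t$. It satisfies $0\le t\le\min_aP^au_{k+1}=u_k$, and each $c_a$ attains the minimum in $g_k^{j_a}(h,a,t)$. Hence
\[
\sum_a\chi_k^{j_a}(h,a,c_a)=\sum_ag_k^{j_a}(h,a,t)-ct\le f_k^j(h,t)-ct.
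\]
We deduce by backward induction that
\[
T_k^j(h)\le\max_{0\le t\le u_k}\{f_k^j(h,t)-\lambda_{k-1}^jt\}\qquad(2\le k\le K+1).
\]
Indeed, this is an equality at $K+1$. If it holds at $k+1$, then $P^aT_{k+1}^{j_a}\le\chi_k^{j_a}(h,a,c_a)$, and the previous display applies to each split. At the root, the choice of $\lambda_1$ gives
\begin{equation}\label{eq:root}
T_1\le f_1^\infty(x_1,u_1).
\end{equation}

\emph{Step 4: a worst case.} We build $w$ and $\sigma$ forward from $w_1=u_1$. At $h=h_k$ with label $\infty$, let $\sigma$ choose a split attaining $f_k^\infty(h,w_k)$. At other histories let it choose any allowed action.

Fix an action $a$, let $j$ be the label of $(h,a)$, and let $\lambda$ attain the minimum in $g_k^j(h,a,w_k)$. Let $t^-(x)$ and $t^+(x)$ be the smallest and largest maximizers inside $\chi_k^j(h,a,\lambda)$. By dominated convergence, the right and left derivatives of $\chi_k^j$ at $\lambda$ are $-\int t^-dP_k$ and $-\int t^+dP_k$. Optimality of $\lambda$ thus gives
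\[
\int t^-\,dP_k\le w_k\le\int t^+\,dP_k.
\]
We now select maximizers $t(x)$ with mean exactly $w_k$. If $f_{k+1}^j$ is concave for all $x$, a fixed convex combination of $t^-$ and $t^+$ will do. Otherwise, Assumption~\ref{A5} says that $P_k(\cdot\mid h,a)$ has no atom except $\dagger$, where $t^-=t^+=0$. Identify the covariate space with a Borel subset of $[0,1]$, and use $t^+$ for $x\le\theta$ and $t^-$ for $x>\theta$. The mean is continuous in $\theta$ and runs between the two integrals, so it equals $w_k$ for some $\theta$. This is a one-dimensional case of the purification of \citet{dww1951}.

Set $w_{k+1}(h,a,x)=t(x)$. Then $P^aw_{k+1}=w_k$, $0\le w_{k+1}\le u_{k+1}$, and
\[
\int f^j_{k+1}((h,a,x),t(x))\,P_k(dx\mid h,a)=\chi_k^j(h,a,\lambda)+\lambda w_k=g_k^j(h,a,w_k).
\]
Therefore $w\in\W_*$, and backward induction gives $Z_k(h)=f_k^j(h,w_k)$ with $j$ the incoming label. By \eqref{eq:root},
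\[
DR(\pi)\ge\E[Z_1]=\E[f_1^\infty(X_1,u_1)]\ge D\,\Gamma(\rho,\lambda).
\]
Together with Step 1, this proves equality. Minimizing over $\rho$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem 5}

\begin{proof}
(i) The data have the same distribution under all compatible laws. The expectation of the algorithm's plan satisfies \eqref{eq:plan}, so it is the plan of one fixed regime $\bar\pi$. Since $\Psi_w$ is linear in the plan, the expected regret under score $w$ is $\sup_\sigma\Psi_w(\sigma)-\Psi_w(\bar\pi)$. By Theorem~\ref{thm:1}(ii), its supremum is $R(\bar\pi)\ge R^*$.

(ii) Hats denote quantities computed from the estimated kernels. Let $O_k=P_k\wedge\wh P_k$ be the common part of the two kernels, and let $\mathbb O^\pi$ be the subprobability law that these generate under $\pi$. It lies below both $\pr^\pi$ and $\wh\pr^\pi$. Adding the mass lost at each stage shows that its total mass is at least $1-\varepsilon$.

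Hence survival probabilities under the two systems differ by at most $\varepsilon$. As $D=\min_\pi\pr^\pi(S=1)$, we get $|D-\wh D|\le\varepsilon$ and $\wh D>0$. Moreover, $d\mathbb O^\pi=L\,d\wh\pr^\pi$, where $L=\prod_{k=0}^KdO_k/d\wh P_k\in[0,1]$ does not depend on $\pi$.

Take $w\in\W_*$, in a version with $0\le w_{K+1}\le S$ everywhere. Put $v_{K+1}=Lw_{K+1}$ and $v_k=\min_a\wh P^av_{k+1}$. If $\sigma$ attains these minima, then
\[
\wh\E[v_1]=\int w_{K+1}\,d\mathbb O^\sigma\ge\E^\sigma[w_{K+1}]-\varepsilon=D-\varepsilon.
\]
Lemma~\ref{lem:lift}, applied to the estimated kernels, gives $z\in\wh\W$ and $\hat w\in\wh\W_*$ with $z\le v$, $z_1=v_1$ and $z\le\hat w$. For every $\pi$, the measure $z_{K+1}\,d\wh\pr^\pi$ has mass at least $D-\varepsilon$. It lies below both $w_{K+1}\,d\pr^\pi$ and $\hat w_{K+1}\,d\wh\pr^\pi$, whose masses are $D$ and $\wh D$. After normalization, these two measures share mass at least
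\[
\frac{D-\varepsilon}{\max(D,\wh D)}\ge1-\frac{2\varepsilon}{\max(D,\wh D)}.
\]
Thus $|V_w(\pi)-\wh V_{\hat w}(\pi)|\le2\varepsilon/\max(D,\wh D)\le2\varepsilon/D$ for all $\pi$ at once. The argument uses only properties of $\mathbb O^\pi$ that are symmetric in the two systems, so it also matches each $\hat w\in\wh\W_*$ with some $w\in\W_*$. Hence $\sup_\pi|R(\pi)-\wh R(\pi)|\le(4/D+2\kappa)\varepsilon$. Applying this at $\hat\pi$ and at a minimizer of $R$ proves (ii).

(iii) Fix $k$ and a candidate kernel, with density $p'$ against the true density $p$. We have $\int\sqrt{pp'}\le(1-\TV^2)^{1/2}\le1-\TV^2/2$. Apply Markov's inequality to the square root of the likelihood ratio. The candidate has likelihood at least that of the truth with probability at most $\exp(-n\E[\TV^2]/2)$, where $\E$ averages over the observed $(X_k,A_k)$.

By a union bound, with probability at least $1-\delta$,
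\[
\E[\TV(P_k,\wh P_k)^2]\le2\log\{(K+1)M/\delta\}/n\qquad(k=0,\dots,K).
\]
Coverage and the Cauchy--Schwarz inequality give $\E^\pi[\TV]\le(C\,\E[\TV^2])^{1/2}$. Summing over $k$, and using $C\ge1$ for $k=0$, proves (iii).
\end{proof}

\subsubsection{Proof of Theorem 6}

\begin{proof}
Let $X_1$ be constant and let all observed treatments be fair coins. Let $X_2\sim\mathrm{Bernoulli}(1/4+A_1/2)$ and $X_2=\dots=X_K$. At the last stage the patient dies with probability $p$, and otherwise $Y=X_K$. The first system has $p=0$ and the second has $p=2^{1-K}$. For $2\le k\le K$, the observed $(X_k,A_k)$ is uniform on four points, and no regime gives a point more than mass $3/4$. So both systems have coverage $3$. Only the first treatment affects the outcome of an always-survivor.

In the first system everyone is an always-survivor and $R_0^*=0$. A regime choosing $a_1=1$ with probability $t$ has regret $(1-t)/2$.

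In the second system $R_0^*\le1/2$, because a fair coin at the first stage has regret at most $1/2$ under every law. Define a law with $X_2^0\sim\mathrm{Bernoulli}(1/4)$ and $X_2^1=1-X_2^0$ as follows.
\begin{itemize}
\item If $X_2^0=1$, all treatment sequences are fatal with probability $p$, and otherwise none is.
\item If $X_2^0=0$, then for each $a_1$ exactly one of its $2^{K-1}$ continuations is fatal, chosen uniformly.
\end{itemize}
In both cases each sequence is fatal with probability $p$, so the law is compatible. The always-survivors have mass $(1-p)/4\ge1/8$. Their outcome is $1$ after $a_1=0$ and $0$ after $a_1=1$. A regime choosing $a_1=1$ with probability $t$ therefore has regret $t$.

Let $t_1$ and $t_2$ be an algorithm's expected probabilities of choosing $a_1=1$ in the two systems. The two sample distributions are within total variation $np\le1/4$, so $t_1-t_2\le1/4$. Its expected regrets exceed $R_0^*$ by $\eta_1=(1-t_1)/2$ and $\eta_2\ge t_2-1/2$. Hence $2\eta_1+\eta_2\ge1/4$, and $\max(\eta_1,\eta_2)\ge1/12$.
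\end{proof}

\subsection{Technical details}\label{app:tech}

\paragraph{The estimator}
Each term of \eqref{eq:switch}, evaluated at $\hat q$, has the form $\E^\sigma[f(H_{K+1})]$ with $\sigma$ deterministic and $|f|\le1$. Define $Q_{K+1}=f$, $Q_j=P^{\sigma_j}Q_{j+1}$ and $e_j=\pr(A_j=\sigma_j(H_j)\mid H_j)$. The standard AIPW summand \citep{bang2005} is
\[
\hat\phi=\wh W_Kf+\sum_{j=1}^K(\wh W_{j-1}-\wh W_j)\wh Q_j,\qquad\wh W_j=\prod_{i\le j}\frac{\one\{A_i=\sigma_i(H_i)\}}{\hat e_i},\qquad\wh W_0=1.
\]
Let $\hat\phi_N$ be the sum of the $K+1$ summands for $N(\pi,\hat q)$, and let $\hat\phi_D$ be the summand for $D$. With $\E_n$ the sample mean, $\wh V_L=\E_n\hat\phi_N/\E_n\hat\phi_D$.

\paragraph{Conditions}
All nuisance functions, including $\hat q$, are fitted on an independent sample. True and fitted propensities are bounded away from zero, and the $\wh Q_j$ are uniformly bounded. The functions $\hat\phi_N$ and $\hat\phi_D$ converge in $L^2$, in probability, to fixed $\phi_N$ and $\phi_D$. For each summand and each $j$, $\|\hat e_j-e_j\|_2\|\wh Q_j-Q_j\|_2=o_\pr(n^{-1/2})$. The last condition is automatic in a trial with known propensities. Put $v_\infty=\E[\phi_N]/D$ and $\Upsilon=\mathrm{Var}(\phi_N-v_\infty\phi_D)/D^2$.

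\begin{proof}[Proof of Corollary~\ref{cor:1}]
Condition on the fitting sample. With $Q_j$ in place of $\wh Q_j$, the summand equals $Q_1+\sum_j\wh W_j(Q_{j+1}-Q_j)$, which has mean $\E^\sigma[f]$. Therefore
\[
\E[\hat\phi]-\E^\sigma[f]=\sum_{j=1}^K\E\big[\wh W_{j-1}(1-e_j/\hat e_j)(\wh Q_j-Q_j)\big]=o_\pr(n^{-1/2}).
\]
Chebyshev's inequality and $L^2$ convergence then give
\[
\E_n\hat\phi_N-N(\pi,\hat q)=(\E_n-\E)\phi_N+o_\pr(n^{-1/2}),
\]
and likewise for $D$. Also, $N(\pi,\hat q)/D\to v_\infty$ in probability. The central limit theorem and Slutsky's lemma give the stated limit. The remaining claims follow from Theorems~\ref{thm:2} and~\ref{thm:3}.
\end{proof}

\end{document}
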